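# Selecting fixed effects in linear mixed effects models without a pre-specified proxy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact selection of fixed effects when the covariance matrix $G$ of the random effects is unknown. Fan and Li (2012) obtain a consistent local minimizer, provided that a matrix within a logarithmic factor of $G$ is specified in advance. We remove this requirement. For arbitrary deterministic designs and unstructured, possibly singular $G$, we construct an estimate that succeeds at the signal level of an oracle who knows $G$ but loses its $K$ most informative subjects. With $q$ random effects, $m\le q/2$ observations per subject, bounded sparsity and polynomially many covariates, the smallest possible $K$ is $qm$ up to logarithmic factors. If the information is spread over the subjects and $m$ is bounded, then $q+s\log d$ subjects, up to logarithmic factors, suffice to select $s$ of $d$ fixed effects at the untrimmed oracle level, although $G$ has of order $q^2$ parameters. The results are nonasymptotic and allow both dimensions to grow exponentially under sparsity.

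*AMS subject classifications.* Primary 62J05, 62J07; secondary 62C20.

*Key words and phrases.* Adaptation, linear mixed effects models, oracle property, proxy matrix, trimmed information.

## 1. Introduction

In longitudinal and clustered data, the precision with which a fixed effect can be measured depends strongly on the covariance matrix $G$ of the random effects. Some contrasts within a subject may be nearly free of random effects while others are dominated by them. An analyst who knows $G$ can exploit the former. It is natural to ask how much of this advantage survives when $G$ is unknown and too large to be estimated accurately.

Schelldorfer, Bühlmann and van de Geer (2011) and Ghosh and Thoresen (2018) study penalized likelihood with a small number of covariance parameters. Fan and Li (2012) instead replace $G$ by a pre-specified proxy. Their Theorem 1 gives a local minimizer with the correct support. It requires a proxy comparable to $\sigma^{-2}G$ up to a factor $\log n$, balanced subjects, information of a single order for all active effects, and an irrepresentable-type condition. Li, Cai and Li (2022) show that a multiple of the identity is a minimax rate optimal proxy for estimation under random designs, when $G$ has bounded eigenvalues. Yue, Lila and Shojaie (2024) extend this approach to more random effects than observations per subject. Proxies are also used for testing by Bradic, Claeskens and Gueuning (2020) and for screening by Ghosh and Thoresen (2026). Among methods that learn the covariance, Thompson, Wand and Wang (2025) bound a Kullback–Leibler risk for diagonal $G$. Zhou and Zhang (2026) obtain oracle power when a well-conditioned covariance of fixed size is estimated uniformly consistently. To our knowledge, no previous result attains the known-$G$ selection level for general designs and ill-conditioned $G$ of large dimension.

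In this paper, we prove such a result and show that it has a price, measured in subjects. Theorem 1 covers all deterministic designs. Apart from bounds that enter logarithmically, it assumes only the usual separation condition for known $G$, evaluated after deleting $K$ subjects. Theorem 2 reduces the required number of subjects when no small group of them dominates. Theorem 3 shows that the dependence on the number of random effects is optimal up to logarithmic factors. The procedures use exhaustive search, so these are statements about statistical and not computational possibility.

The main observation is that $G$ need not be estimated. It suffices to learn the covariance of most subjects up to a constant factor, and a matrix of low rank can do this whatever the rank of $G$. The remaining subjects, which cannot be identified, may receive arbitrarily wrong weights. Most of the work goes into neutralizing them without bias.

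Several tools are borrowed. The rank reduction is that of Johnson and Lindenstrauss (1984), and the pairwise comparison of candidates follows Birgé (1983). Inference from independent groups appears in Ibragimov and Müller (2010), and our subsampling argument is a version of the small-ball method [Mendelson (2015)]. Combining minimax linear statistics is related to Juditsky and Nemirovski (2020). Huber's loss is used against oblivious outliers under spread designs by d'Orsi, Novikov and Steurer (2021). Concentration along a nonexpansive chain is as in Djellout, Guillin and Wu (2004).

Section 2 describes the procedure and states its selection consistency. Section 3 studies the number of subjects needed. Section 4 gives an example, Section 5 a discussion and Section 6 the proofs.

## 2. Data-driven proxies for fixed effects

Consider $N$ independent subjects with
$$
y_i=X_i\beta+Z_i\gamma_i+\varepsilon_i,\qquad \gamma_i\sim N(0,G),\quad \varepsilon_i\sim N(0,\sigma^2I_{n_i}),
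$$
where $\gamma_i$ and $\varepsilon_i$ are independent. The matrices $X_i\in\mathbb R^{n_i\times d}$ and $Z_i\in\mathbb R^{n_i\times q}$ are deterministic and arbitrary, and may share columns. Let $X$ stack the $X_i$, and put
$$
n=\sum_i n_i\ge3,\qquad V_i=\sigma^2I+Z_iGZ_i^\top,\qquad S=\operatorname{supp}\beta,\qquad \ell=\log(dn).
$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The letters $A,C,c,C_0,C_1,\dots$ denote positive absolute constants.

Let $m=\max\{1,\max_i\operatorname{rank}Z_i\}$. An orthogonal transformation splits subject $i$ into a block of $\operatorname{rank}Z_i$ observations and independent single observations without random effects. Treating these as separate subjects, we assume from now on that $n_i\le m$. Every condition below that holds for the original subjects also holds after this splitting.

Define the *trimmed information* in a direction $h\in\mathbb R^d$ by
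$$
\mathcal I_K(h)=\min_{|E|\le K}\ \sum_{i\notin E}f_i(h),\qquad f_i(h)=\|V_i^{-1/2}X_ih\|^2 .
$$
Thus $\mathcal I_0$ is the Fisher information form when $G$ and $\sigma$ are known.

**Condition 1.** Integers $1\le s\le d$ and $1\le q_0\le q$ and a number $R\ge n$ are given such that $|S|\le s$, $G$ has at most $q_0$ nonzero rows, $\sigma\ge1/R$, $\max_i\|V_i\|\le R^2$ and $\|X\beta\|\le R$.

The choice $q_0=q$ imposes no structure on $G$. The bounds enter through
$$
H=q_0\min(q_0,\,m+\log n)\log R+q_0\log(eq/q_0)+s\log(dR).
$$
We put $k=\lceil C_1H\rceil$ with $C_1$ large. Note that $H\ge s\ell$.

### 2.1. Selecting the important fixed effects

A *candidate* is a triple $\omega=(b,v,M)$ with $b\in\mathbb R^d$, $v>0$ and $M\succeq0$. It defines proxies $V_i^\omega=vI+Z_iMZ_i^\top$. We use the finite family $\Omega$ of Section 2.3.

*Step 1: splitting.* Let $B=4k$ if $s\log n\le q$, and $B=1$ otherwise. Independently assign each subject to the training set with probability $1/2$, or to one of the folds $F_1,\dots,F_B$ with probability $1/(2B)$ each.

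*Step 2: screening the proxies.* Subject $i$ *separates* $\omega$ and $\omega'$ if, for some $x$, one of $x^\top V_i^\omega x$ and $x^\top V_i^{\omega'}x$ exceeds $200^2$ times the other. Fix one such $x$ for each pair and each separating subject, and suppose that $\omega=(b,v,M)$ gives the smaller value. If $i$ is a training subject, it votes for $\omega$ when
$$
|x^\top(y_i-X_ib)|\le10\,(x^\top V_i^\omega x)^{1/2},
$$
and for $\omega'$ otherwise. Let $N(\omega,\omega')$ count all separating subjects, in the training set or not. A candidate is discarded if, in some pair with $N(\omega,\omega')\ge k$, its opponent receives more than $N(\omega,\omega')/4$ votes. Let $\widehat\Omega$ be the set of survivors. Fix $\widehat\omega\in\widehat\Omega$ and write $W_i=V_i^{\widehat\omega}$.

*Step 3: testing.* For disjoint $T,D\subset\{1,\dots,d\}$ with $|T|\le s$ and $1\le t=|D|\le s$, we test the model $T$ against $T\cup D$ on the folds.

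If $B=4k$, we use a *sign test*. With $X$, $y$ and $W=\operatorname{diag}(W_i)$ restricted to $F_\nu$, set
$$
P_\nu=W^{-1}-W^{-1}X_T(X_T^\top W^{-1}X_T)^+X_T^\top W^{-1},\qquad \zeta_\nu=X_D^\top P_\nu y .
$$
An empty fold has $\zeta_\nu=0$. Reject if $\max_{h\in\mathbb R^t}\sum_\nu\operatorname{sgn}(h^\top\zeta_\nu)>A\sqrt{Bt\ell}$.

If $B=1$, we use a *linear test*. Restrict all matrices to $F_1$ and let
$$
\mathcal W=\{w:\ X_T^\top w=0,\ \ w^\top V^\omega w\le1\text{ for all }\omega\in\widehat\Omega\}.
$$
The set $\mathcal K=X_D^\top\mathcal W$ is symmetric, convex and compact in $\mathbb R^t$. By the volume bound, there are at most $5^t$ vectors $w_l\in\mathcal W$ such that the sets $X_D^\top w_l+\mathcal K/2$ cover $\mathcal K$. Reject if $\max_l|w_l^\top y|>A\sqrt{t\ell}$.

*Step 4: selection and estimation.* Let $\widehat S$ be a smallest $T$ that is not rejected for any $D$. For $j\in\widehat S$, let $\widehat\beta_j$ be any number $a$ such that $\widehat S\setminus\{j\}$ is not rejected against $\widehat S$ when $a$ times the $j$th covariate is subtracted from the responses in the folds. Put $\widehat\beta_j=0$ for $j\notin\widehat S$. If a required choice does not exist, return $\widehat\beta=0$.

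### 2.2. Model selection consistency

For $T\subset\{1,\dots,d\}$ and $j\in S$, define
$$
\Delta_K(T)=\inf_{\operatorname{supp}b\subset T}\mathcal I_K(\beta-b),\qquad
\Lambda_{K,j}=\inf\{\mathcal I_K(h):\operatorname{supp}h\subset S,\ h_j=1\}.
$$

**Theorem 1.** *Assume Condition 1, and let $K=\lceil CH\min(q,s\log n)\rceil$. Suppose that*
$$
\Delta_K(T)\ge C_2\,|S\setminus T|\,\ell\qquad\text{whenever }|T|\le|S|. \tag{1}
$$
*Then, with probability at least $1-C/n$,*
$$
\operatorname{sgn}\widehat\beta=\operatorname{sgn}\beta\qquad\text{and}\qquad|\widehat\beta_j-\beta_j|\le(C_2\ell/\Lambda_{K,j})^{1/2}\quad\text{for all }j\in S. \tag{2}
$$

With $K=0$, inequality (1) is the familiar separation condition for best subset selection with known covariance [see Shen, Pan and Zhu (2012)]. If $\mathcal I_K(h)\ge\sum_j\lambda_jh_j^2$ for all $2s$-sparse $h$, then (1) follows from
$$
|\beta_j|\ge(C_2\ell/\lambda_j)^{1/2},\qquad j\in S. \tag{3}
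$$
Within-subject and between-subject covariates may therefore each be detected at their own rate.

The order in (3) is the best possible. If each coordinate direction has untrimmed information at most $\lambda$, Fano's inequality shows that signals of order $\{\log(d-s)/\lambda\}^{1/2}$ are needed even for known $G$ [see Wainwright (2009)]. This matches (3) when $\lambda_j\asymp\lambda$ and $d\ge\max(n,2s)$.

Fan and Li (2012) take the information to be of order $n^\theta$. They require signals of larger order than $n^{-\alpha}(\log n)^{3/2}$ for some $\alpha<\theta/2$. If $\lambda_j\asymp n^\theta$, then (3) requires $n^{-\theta/2}\sqrt\ell$, which is smaller by a power of $n$ when $d$ is polynomial in $n$. Theorem 1 needs no known proxy, balance, nonsingularity or irrepresentable condition, and it concerns a specified estimate. It also covers the case, left without theory in their discussion, in which $d$ and $q$ both exceed $n$. The two sets of hypotheses are not nested, since (1) involves competing supports and is useful only when there are more than $K$ subjects.

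### 2.3. Choice of the proxy family

Discretizing $G$ directly would cost $q_0^2$ parameters. The next lemma shows that about $q_0(m+\log n)$ are enough.

**Lemma 1.** *There is a family $\Omega$, depending only on the design and $(s,q_0,R)$, with $\log|\Omega|\le CH$ and the following property. Under Condition 1, some $\omega^*=(b^*,v^*,M^*)\in\Omega$ satisfies*
$$
\|X(b^*-\beta)\|\le\sigma,\qquad \tfrac12V_i\preceq V_i^{\omega^*}\preceq2V_i\quad\text{for all }i .
$$

Put $C_0=2\cdot200^2$. Call subject $i$ *regular* for $\omega$ if $C_0^{-1}V_i\preceq V_i^\omega\preceq C_0V_i$.

**Lemma 2.** *With probability at least $1-1/n$, we have $\omega^*\in\widehat\Omega$, and each $\omega\in\widehat\Omega$ has fewer than $k$ irregular subjects.*

## 3. The number of subjects needed

The factor $\min(q,s\log n)$ in Theorem 1 matters when both $q$ and $s$ are large. Under the next condition it can be replaced by $m$, up to logarithmic factors.

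**Condition 2.** With $K_1=\lceil CH\log^2n\rceil$ and $\epsilon=c/\{(m+\log n)\log n\}$, it holds that $\mathcal I_{K_1}(h)\ge(1-\epsilon)\mathcal I_0(h)$ for all $2s$-sparse $h$.

In words, no $K_1$ subjects hold more than a share $\epsilon$ of the information on a sparse contrast. If all subjects are comparably informative, this asks that $N\gtrsim K_1/\epsilon$.

### 3.1. A clipped estimate

Carry out Steps 1 and 2 with $B=1$. Put
$$
\widetilde X_i=W_i^{-1/2}X_i,\quad\widetilde y_i=W_i^{-1/2}y_i,\quad\tau^2=C(m+\log n),\quad J=\lceil C\log n\rceil,\quad\epsilon'=8C_0^2\epsilon .
$$
The constants in Condition 2 are chosen so that $\epsilon'\le1/(16J\tau^2)$, $K_1\ge8k$ and $K_1\ge CJ^2s\ell$.

Delete at most $k$ subjects from $F_1$, leaving a set $F$, and partition $F$ into $E_0,\dots,E_J$. Do this so that, for every $2s$-sparse $h$, the shares of $\sum_{i\in F}\|\widetilde X_ih\|^2$ satisfy:

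(i) any $K_1$ subjects hold at most $\epsilon'$;

(ii) $E_0$ holds at least $1/4$, and each of $E_1,\dots,E_J$ holds between $1/(4J)$ and $1/J$.

These choices do not involve the responses in $F_1$. We show in Section 6.3 that they exist.

To test $T$ against $T\cup D$, let $Q$ have orthonormal columns spanning the column space of $\widetilde X_{T\cup D}$ on $F$, with row blocks $Q_i$. Let $\psi$ be the projection onto the ball of radius $\tau$. It is the gradient of the convex Huber loss $\mathcal L$. Let $x^{(0)}$ be the minimizer of $\sum_{i\in F}\mathcal L(\widetilde y_i-Q_ix)$ closest to $Q^\top\widetilde y$. With independent standard normal vectors $z_i$, iterate
$$
x^{(j)}=x^{(j-1)}+J\sum_{i\in E_j}Q_i^\top\{\psi(\widetilde y_i-Q_ix^{(j-1)})+2\tau z_i\},\qquad j=1,\dots,J. \tag{4}
$$
Finally, set $\widehat x=\Psi(x^{(J)})$, where
$$
\Psi(x)=x+\Sigma_0^{-1}\sum_{i\in E_0}Q_i^\top\psi(\widetilde y_i-Q_ix),\qquad \Sigma_0=\sum_{i\in E_0}Q_i^\top Q_i .
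$$
Reject if the distance from $Q\widehat x$ to the column space of $\widetilde X_T$ exceeds $A\sqrt{t\ell}$. Then apply Step 4.

Clipping protects against irregular subjects, but it creates a bias that depends on the error of the starting value. The iteration (4) replaces that error by one that is symmetric and has dimension-free concentration. This makes the bias small in every fixed direction.

### 3.2. Sampling properties

**Theorem 2.** *Assume Conditions 1 and 2, and suppose that (1) holds with $K=0$. Then the estimate of Section 3.1 satisfies (2) with $K=0$, with probability at least $1-C/n$.*

For bounded $m$, polynomial $R$ and comparably informative subjects, the known-$G$ level is thus attained once $N\ge(q+s\log d)(\log n)^C$.

### 3.3. A lower bound

**Theorem 3.** *Let $2\le m\le q$, $N=(m-1)(q-m+1)$ and $\sigma=1$. There is a design with $N$ subjects, $n_i=m$ and $d=1$ with the following property. For every $a\ge1$ there is a set $\mathcal G$ of covariance matrices such that:*

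(a) *for $G\in\mathcal G$ and $\beta\in\{0,a\}$, Condition 1 holds with $s=1$, $q_0=q$ and $R=100n^2a$, and $1/2\le f_i(1)\le1$ for all $i$;*

(b) *every selection rule errs with probability at least $0.4$ for some $G\in\mathcal G$ and $\beta\in\{0,a\}$.*

Here $\mathcal I_K(a)\ge a^2/2$ for every $K<N$. Taking $a$ to be any power of $n$, we see that Theorem 1 is false for $K<(m-1)(q-m+1)$, even if the right side of (1) is multiplied by a power of $n$. For $m\le q/2$ this bound is at least $qm/4$, while Theorem 1 uses $K=O(qm\log^3n)$ in this setting.

Likewise, any $K_1$ subjects in this design hold a share of at most $2K_1/N$. Hence Theorem 2 is false if $K_1/\epsilon$ is reduced to $(m-1)(q-m+1)/2$. Its dependence on $q$ is therefore optimal up to logarithmic factors for bounded $m\ge2$.

## 4. An example

Let $n_i=m\ge2$ be fixed, $\sigma=1$ and $Z_iZ_i^\top=qI_m$. Draw the entries of $X$ independently from $N(0,1)$, and let $\|\beta\|$ be polynomial in $n$. Take $G=gg^\top+G_0$, where $g\in\{-1,1\}^q$ and $0\preceq G_0\preceq I/q$ are unknown. The random effects then have variances close to one and are strongly correlated. The procedure is not told this structure.

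We have $\Pi_i/2\preceq V_i^{-1}\preceq I$, where $\Pi_i$ projects onto the orthogonal complement of $Z_ig$. Suppose that $N\ge C(q+s\log d)\log^7n$. By the Gaussian singular value bound recalled in Section 6 and a union bound, the following hold with probability tending to one for all $2s$-sparse $h$. First, $\mathcal I_0(h)\ge cn\|h\|^2$. Second, any $K_1$ subjects contribute at most $CK_1(\log n)\|h\|^2$. Condition 2 follows, and Theorem 2 gives exact selection when
$$
\min_{j\in S}|\beta_j|\ge C\sqrt{\ell/n}.
$$
This is the level for a linear model with no random effects.

For a pre-specified weight matrix $P\succeq0$, the rates of Li, Cai and Li (2022) are governed by the variance factor $\operatorname{tr}(PVP)/(\operatorname{tr}P)^2$, where $V=\operatorname{diag}(V_i)$. Its average over $g$ is at least $q\operatorname{tr}(P^2)/(\operatorname{tr}P)^2\ge q/n$. So for every pre-specified proxy there is a $g$ for which the corresponding signal level is at least $\sqrt{q\log d/n}$. For $d\ge n$ the gain is a factor $\sqrt q$, and $q$ may be nearly as large as $N$.

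## 5. Discussion

Not knowing $G$ can be paid for with a number of subjects, with only a constant factor lost in signal strength. That number is linear in $q$ for bounded cluster size, and the random effects need not be selected first.

Three questions remain open. We do not know whether the factor $\min(q,s\log n)$ in Theorem 1, or the extra factor $m$ in Theorem 2, can be removed. We have not optimized constants or logarithms. Finally, we do not know under which conditions the same guarantees can be attained in polynomial time.

## 6. Proofs

We use the inequalities of Hoeffding, Chernoff and Bernstein, and the following published results.

(F1) For $r\ge p$, the singular values of an $r\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt r$ with probability at least $1-2e^{-x^2/2}$ [Davidson and Szarek (2001)].

(F2) At most $n$ polynomials of degree at most two in $p$ real variables have at most $(Cn)^p$ sign patterns [Warren (1968); Pollack and Roy (1993)].

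(F3) For finitely many positive semidefinite $p\times p$ matrices $M_l$ with sum $M$, there are $u_l\ge0$, at most $Cp$ of them nonzero, with $M\preceq\sum_lu_lM_l\preceq2M$ [de Carli Silva, Harvey and Sato (2016)].

(F4) If $Y$ has density $e^{-\Phi}$ with $\nabla^2\Phi\succeq I/v$ and $\varphi$ is 1-Lipschitz, then $\varphi(Y)-\mathbb E\varphi(Y)$ is sub-Gaussian with variance factor $v$ [Bakry, Gentil and Ledoux (2014), Chapter 5].

We begin with two lemmas.

**Lemma 3.** *Let $K\ge C(Bs\log n+s\ell)$. With probability at least $1-1/n$, for every $U$ with $|U|\le2s$, more than $3B/4$ folds satisfy*
$$
\min_{|E|\le K/(4B)}\ \sum_{i\in F_\nu\setminus E}f_i(h)\ge\frac{\mathcal I_K(h)}{4B}\qquad\text{for all }h\text{ supported in }U. \tag{5}
$$

*Proof.* Fix $U$. By (F2), there are at most $(Cn)^{2s+1}$ distinct level sets $L(h,x)=\{i:f_i(h)>x\}$. Call a fold representative if $|F_\nu\cap L|\ge|L|/(4B)$ for each level set with $|L|\ge K$. For such a fold, the left side of (5) is at least
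$$
\int_0^\infty\Big(|F_\nu\cap L(h,x)|-\frac K{4B}\Big)_+dx\ \ge\ \frac1{4B}\int_0^\infty(|L(h,x)|-K)_+\,dx=\frac{\mathcal I_K(h)}{4B}.
$$

Let $j=\lceil B/4\rceil$. Fix $j$ folds and, for each, a level set $L_\nu$ of size at least $K$. Then $\sum_\nu|F_\nu\cap L_\nu|$ is a sum over subjects of independent Bernoulli variables, with mean $\sum_\nu|L_\nu|/(2B)\ge jK/(2B)$. If each of these folds fails on its set, the sum is below half its mean. This has probability at most $e^{-jK/(16B)}$. A union bound gives a total probability of at most
$$
(d+1)^{2s}\,2^B(Cn)^{(2s+1)j}e^{-jK/(16B)}\le(d+1)^{2s}e^{-K/128}\le1/n.\qquad\square
$$

**Lemma 4.** *Condition on the split and the training responses. Suppose that the tests have the following properties whenever the responses in the folds are generated with a coefficient vector $\beta'$ supported in $T\cup D$.*

(a) *If $\operatorname{supp}\beta'\subset T$, the test rejects with probability at most $e^{-3t\ell}$.*

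(b) *If $\inf_{\operatorname{supp}b\subset T}\mathcal I_K(\beta'-b)\ge C_2t\ell$, it accepts with probability at most $e^{-3t\ell}$.*

(c) *The values $a$ accepted in Step 4 form an interval.*

*Then (1) implies (2) with conditional probability at least $1-C/n$.*

*Proof.* By (a), $S$ is rejected with probability at most $\sum_{t\ge1}d^te^{-3t\ell}$. If $T\ne S$ and $|T|\le|S|$, then $D=S\setminus T$ has size $t\ge1$, and $|T\setminus S|\le t$. For each $t$ there are at most $d^t(d+1)^t\le e^{2t\ell}$ such sets $T$. By (b), all of them are rejected except with probability $\sum_{t\ge1}e^{-t\ell}$. Outside these events $\widehat S=S$.

For $j\in S$, put $\delta_j=(C_2\ell/\Lambda_{K,j})^{1/2}$. Inequality (1) with $T=S\setminus\{j\}$ gives $\delta_j\le|\beta_j|$. By (a) and (b), except with probability $3se^{-3\ell}$, for every $j$ the value $\beta_j$ is accepted and the values $\beta_j\pm\delta_j$ are rejected. By (c), $|\widehat\beta_j-\beta_j|<\delta_j$, which also gives the signs. $\square$

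### 6.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $r=\min\{q_0,\lceil C(m+\log n)\rceil\}$. We claim that some $q\times r$ matrix $\Gamma$ with at most $q_0$ nonzero rows satisfies
$$
0.9\,\|G^{1/2}Z_i^\top x\|\le\|\Gamma^\top Z_i^\top x\|\le1.1\,\|G^{1/2}Z_i^\top x\|\qquad\text{for all }i\text{ and }x.
$$
If $r=q_0$, factor $G$ exactly. Otherwise take $\Gamma=G^{1/2}\Xi/\sqrt r$, with $\Xi$ a $q\times r$ standard Gaussian matrix. The range of each $G^{1/2}Z_i^\top$ has dimension at most $m$. So (F1) and a union bound over the subjects give the claim with positive probability.

For each row support of size $q_0$, the tuples $(Z_i\Gamma)_i$ form a space of dimension at most $q_0r$. Equip it with the norm $\max_i\|Z_i\Gamma\|$, and take a $1/(10R)$-net of its ball of radius $2R$. This net has at most $(1+40R^2)^{q_0r}$ points. Take also a geometric grid of $[1/R,R]$ with ratio $1.1$. For each $T$ of size $s$, take a $1/R$-net of the ball of radius $R$ in the column space of $X_T$. Choosing a preimage of each net point gives a family of triples $(b,\bar\sigma^2,\bar\Gamma\bar\Gamma^\top)$ with $\log|\Omega|\le CH$.

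For the triple nearest to $(\beta,\sigma,\Gamma)$, we have $\|X(b^*-\beta)\|\le1/R\le\sigma$. Since $\|x\|/(10R)\le0.1(x^\top V_ix)^{1/2}$, the norm of $(\bar\sigma x,\bar\Gamma^\top Z_i^\top x)$ is between $0.8$ and $1.2$ times $(x^\top V_ix)^{1/2}$. This gives the matrix inequalities. $\square$

*Proof of Lemma 2.* Fix $\omega$ and a subject separating it from $\omega^*$ in direction $x$. Write $u=x^\top V_i^\omega x$ and $u^*=x^\top V_i^{\omega^*}x$.

If $u^*<u$, then $\mathbb E\{x^\top(y_i-X_ib^*)\}^2\le2x^\top V_ix\le4u^*$. By Markov's inequality, the vote goes against $\omega^*$ with probability at most $0.04$.

If $u<u^*$, then $x^\top y_i$ is normal with variance at least $200^2u/2$. It falls in a given interval of length $20\sqrt u$ with probability at most $1/(10\sqrt\pi)<0.1$.

Including the random split, each separating subject independently casts a vote for $\omega^*$ with probability at least $0.45$, and for $\omega$ with probability at most $0.05$. Suppose that $N(\omega,\omega^*)\ge k$. By Hoeffding's inequality, this pair discards $\omega$ and does not discard $\omega^*$, except with probability $2e^{-0.08k}$. Moreover $2|\Omega|e^{-0.08k}\le1/n$. Finally, a subject that does not separate $\omega$ from $\omega^*$ is regular for $\omega$. $\square$

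### 6.2. Proof of Theorem 1

Condition on a split and training responses for which the conclusions of Lemmas 2 and 3 hold. The responses in the folds keep their original law. We verify the properties in Lemma 4, writing $\Delta$ for the infimum in (b).

*The sign test.* We have $P_\nu X_T=0$ and $P_\nu WP_\nu=P_\nu$. Under (a), the $\zeta_\nu$ are independent and symmetric. Condition on them up to sign. At most $n$ are nonzero, so (F2) and Hoeffding's inequality bound the rejection probability by $(Cn)^te^{-A^2t\ell/2}$. This is at most $e^{-3t\ell}$ for large $A$.

For (b), take $h=\beta'_D$, and let $\mu$ be $X\beta'$ restricted to $F_\nu$. Then $h^\top\zeta_\nu=\mu^\top P_\nu y$ is normal with mean
$$
a_\nu=\mu^\top P_\nu\mu=\min_{\operatorname{supp}b\subset T}\sum_{i\in F_\nu}\|W_i^{-1/2}X_i(\beta'-b)\|^2\ge0 .
$$
Hence $\mathbb E\operatorname{sgn}(h^\top\zeta_\nu)\ge0$ in every fold, however wrong its proxies are.

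Fewer than $k=B/4$ folds contain a subject irregular for $\widehat\omega$. So at least $B/2$ folds contain only regular subjects and satisfy (5) with $U=T\cup D$. In such a fold $a_\nu\ge\Delta/(4BC_0)$, and the variance is $\mu^\top P_\nu VP_\nu\mu\le C_0a_\nu$. It follows that
$$
\mathbb E\sum_\nu\operatorname{sgn}(h^\top\zeta_\nu)\ge c\min(B,\sqrt{B\Delta})\ge(A+3)\sqrt{Bt\ell}.
$$
The last step uses $B\ge4C_1t\ell$ and $\Delta\ge C_2t\ell$ with $C_1$ and $C_2$ large. Hoeffding's inequality gives (b).

For (c), each scalar $\zeta_\nu$ is nonincreasing in $a$, and the statistic is $|\sum_\nu\operatorname{sgn}\zeta_\nu|$.

*The linear test.* Since $\omega^*\in\widehat\Omega$, each $w_l^\top y$ is normal with variance at most 2. This gives (a), and (c) is immediate. For (b), let $\mu=X\beta'$ on $F_1$. The covering property implies
$$
\max_lw_l^\top\mu\ge\tfrac12\sup_{w\in\mathcal W}w^\top\mu .
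$$
It therefore suffices to show that the supremum is at least $c\sqrt\Delta$.

Let $\mathcal V$ be the convex hull of $\{V^\omega:\omega\in\widehat\Omega\}$. By the minimax theorem,
$$
\Big(\sup_{\mathcal W}w^\top\mu\Big)^2=\sup_{X_T^\top w=0}\ \min_{\bar V\in\mathcal V}\,(2w^\top\mu-w^\top\bar Vw)=\min_{\bar V\in\mathcal V}\ \min_{\operatorname{supp}b\subset T}\|\bar V^{-1/2}X(\beta'-b)\|^2. \tag{6}
$$
Write $\bar V=\sum_\omega\pi_\omega V^\omega$, and apply (F3) to the matrices $\pi_\omega\operatorname{diag}(1,v_\omega,M_\omega)$ of size $q+2$. We obtain weights $\pi'_\omega\ge0$, at most $Cq$ of them nonzero, such that
$$
\sum_\omega\pi'_\omega\le2,\qquad \bar V_i\preceq\sum_\omega\pi'_\omega V_i^\omega\quad\text{for all }i .
$$
By Lemma 2, $\bar V_i\preceq2C_0V_i$ for all but $Cqk\le K/4$ subjects. By (5) with $B=1$, the right side of (6) is at least $\Delta/(8C_0)$. This proves (b), and Lemma 4 completes the proof. $\square$

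### 6.3. Proof of Theorem 2

Condition on the conclusions of Lemmas 2 and 3, with $B=1$ and $K=K_1$. Regularity refers to $\widehat\omega$.

*Existence of the partition.* By (5), Condition 2 and $2k\le K_1/4$, any set $F$ obtained by deleting at most $k$ subjects from $F_1$ satisfies
$$
\sum_{i\in F}\|\widetilde X_ih\|^2\ge\mathcal I_0(h)/(8C_0)\qquad\text{for all $2s$-sparse }h. \tag{7}
$$
Any $K_1$ regular subjects contribute at most $C_0\epsilon\,\mathcal I_0(h)$. So deleting the irregular subjects achieves (i). The procedure may find a different $F$, and we use only (i) and (7).

Given such an $F$, assign its subjects independently to $E_0$ with probability $1/2$, and to each other part with probability $1/(2J)$. For fixed $h$, the $K_1$ largest shares sum to at most $\epsilon'\le1/(16J)$. Every other share is at most $\epsilon'/K_1$. Apply Bernstein's inequality to the latter. The share of each part is then within a factor $1\pm1/4$ of its mean, except with probability $2e^{-cK_1}$.

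Take a union bound over the parts and over $1/4$-nets of the unit spheres in the column spaces of $\widetilde X_U$, $|U|\le2s$. There are at most $(J+1)\{9(d+1)\}^{2s}$ events. With positive probability, all shares are therefore within a factor $1\pm1/2$ of their means for all $2s$-sparse $h$. This gives (ii).

*Preliminaries.* Fix $T$ and $D$. If $\widetilde X_{T\cup D}=0$ on $F$, the test never rejects, and (b) of Lemma 4 is vacuous by (7). Otherwise (i) implies $K_1<n$.

Adding $Qx$ to $\widetilde y$ adds $x$ to $\widehat x$. To study the estimation error we may thus take $\widetilde y_i=\xi_i$, where the $\xi_i$ are independent centered Gaussian vectors. Their covariance is at most $C_0I$ for regular subjects. The constant in $\tau$ ensures that $\mathbb P(\|\xi_i\|>\tau/2)\le n^{-3}$ for those subjects. Hence, except with probability $n^{-2k}$,
$$
\#\{i\in F:\|\xi_i\|>\tau/2\}\le2k. \tag{8}
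$$

Let $\mathcal B$ be the centered ball of radius $\rho=\tau\sqrt{K_1}/4$. For $x\in\mathcal B$, at most $K_1/4$ subjects have $\|Q_ix\|>\tau/2$. For any $x$ and $x'$, integrating the derivative of $\psi$ along a segment gives
$$
\psi(\xi_i-Q_ix)-\psi(\xi_i-Q_ix')=-D_iQ_i(x-x'),\qquad 0\preceq D_i\preceq I. \tag{9}
$$
If (8) holds and $x,x'\in\mathcal B$, then $D_i=I$ for all but $K_1$ subjects. Together with (i) and (ii), this has three consequences.

- For any noise values, each step of (4) is 1-Lipschitz in $x$, and $\Psi$ is 4-Lipschitz.
- Under (8), each step of (4) is $7/8$-Lipschitz on $\mathcal B$, since $J\sum_{E_j}Q_i^\top D_iQ_i\succeq(1/4-J\epsilon')I$.
- Under (8), the Huber criterion is $1/2$-strongly convex on $\mathcal B$.

The gradient of that criterion at zero is $-\sum_iQ_i^\top\psi(\xi_i)$, and the $\psi(\xi_i)$ are symmetric and bounded by $\tau$. By Hoeffding's inequality and a net, the gradient has norm at most $C\tau\sqrt{s\ell}$, except with probability $e^{-6s\ell}$. On this event and (8), we get $\|x^{(0)}\|\le\rho/2$.

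*A reference chain.* Let $\bar x^{(j)}$ follow (4) with the same noise and with $\bar x^{(0)}=0$. It is an odd function of $(\xi_i,z_i)_i$, so its law is symmetric. We claim that, for every 1-Lipschitz $\varphi$ and $j\le J$,
$$
\varphi(\bar x^{(j)})-\mathbb E\varphi(\bar x^{(j)})\ \text{ is sub-Gaussian with variance factor }6J^2\tau^2. \tag{10}
$$

To prove this, condition on the first $l-1$ steps. The vectors $Y_i=\psi(\xi_i-Q_i\bar x^{(l-1)})+2\tau z_i$, $i\in E_l$, are independent. Each is the sum of a vector $\psi_i$ of norm at most $\tau$ and independent Gaussian noise. The Hessian of its negative log density is therefore
$$
\frac{I}{4\tau^2}-\frac{\operatorname{Cov}(\psi_i\mid Y_i)}{16\tau^4}\succeq\frac I{6\tau^2}.
$$
By (ii), $\bar x^{(l)}$ is $\sqrt J$-Lipschitz in $(Y_i)_{i\in E_l}$. The map $x\mapsto\mathbb E\{\varphi(\bar x^{(j)})\mid\bar x^{(l)}=x\}$ is 1-Lipschitz, because later steps are 1-Lipschitz and use independent noise. By (F4), each increment of the Doob martingale has conditional variance factor $6J\tau^2$. Summing proves (10).

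Apply (10) to linear functions and use a net. Except with probability $e^{-6s\ell}$,
$$
\max_j\|\bar x^{(j)}\|\le CJ\tau\sqrt{s\ell}\le\rho/2 .
$$
The two chains start at most $\rho/2$ apart and their distance never increases, so both stay in $\mathcal B$. Since $\rho\le Cn$,
$$
\|x^{(J)}-\bar x^{(J)}\|\le(7/8)^J\rho\le1 .
$$
This comparison is pathwise, so the dependence of $x^{(0)}$ on the data is harmless. Thus, except with probability $e^{-4s\ell}$,
$$
\bar x^{(J)}\in\mathcal B,\qquad\|\widehat x-\Psi(\bar x^{(J)})\|\le4. \tag{11}
$$

*The final step.* Fix a unit vector $u$. The function $\varphi_u(x)=\mathbb E\,u^\top\Psi(x)$ is odd. For $x,x'\in\mathcal B$, the matrices in (9) satisfy $\mathbb E(I-D_i)\preceq n^{-3}I$ for all but $K_1$ subjects. So $\varphi_u$ is $4(\epsilon'+n^{-3})$-Lipschitz on $\mathcal B$. Its composition with the projection onto $\mathcal B$ is odd and has the same Lipschitz constant. By symmetry and (10), this composition evaluated at $\bar x^{(J)}$ has mean zero and variance factor
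$$
C(\epsilon'+n^{-3})^2J^2\tau^2\le C .
$$

The noise in $E_0$ is independent of $\bar x^{(J)}$. Given $\bar x^{(J)}=x$, the variable $u^\top\Psi(x)-\varphi_u(x)$ is the centered sum of the independent terms $w_i^\top\psi(\xi_i-Q_ix)$, where $w_i=Q_i\Sigma_0^{-1}u$. A regular term has variance factor $C_0\|w_i\|^2$ by (F4). An irregular term has variance factor $\tau^2\|w_i\|^2$ by Hoeffding's lemma. By (i) and (ii), the total is at most $16(C_0+\tau^2\epsilon')\le C$.

Hence, on the event (11), each $u^\top\widehat x$ is within 4 of a centered sub-Gaussian variable with bounded variance factor. By a $1/2$-net, the projection of the estimation error on any fixed subspace of dimension at most $t$ has norm at most $A\sqrt{t\ell}$, with probability at least $1-e^{-3t\ell}$.

Use the orthogonal complement of the column space of $\widetilde X_T$ within that of $Q$. This gives (a) of Lemma 4. Together with (7), it gives (b) for $K=0$. Property (c) follows from equivariance and the convexity of the distance to a subspace. Lemma 4 completes the proof. $\square$

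### 6.4. Proof of Theorem 3

Let $r=m-1$. Index the subjects by $(j,l)$ with $1\le j\le q-r$ and $1\le l\le r$. Let $Z_{jl}$ select the coordinates $1,\dots,r$ and $r+j$, and let $X_{jl}=(0,\dots,0,1)^\top$.

Put $L=50n^2a$. For a $(q-r)\times r$ matrix $\Theta$ with rows $\theta_j^\top$ and entries in $[-r^{-1/2},r^{-1/2}]$, let $G_\Theta$ be the covariance matrix of $L(g^\top,(\Theta g)^\top)^\top$, where $g\sim N(0,I_r)$. Let $\mathcal G$ consist of these matrices. Then
$$
y_{jl}=\begin{pmatrix}Lg_{jl}\\ L\theta_j^\top g_{jl}+\beta\end{pmatrix}+\varepsilon_{jl}.
$$
We have $I\preceq V_{jl}\preceq(1+2L^2)I$. The contrast $w=(-\theta_j^\top,1)^\top$ satisfies $w^\top X_{jl}=1$ and $w^\top V_{jl}w=1+\|\theta_j\|^2\le2$. The Cauchy–Schwarz inequality now gives (a).

For (b), draw $\Theta$ uniformly from its cube, and condition on all $g_{jl}$ and $\varepsilon_{jl}$. Let $\Xi_j$ be the $r\times r$ matrix with rows $g_{jl}^\top$. The data at $\beta=a$ coincide with the data at $\beta=0$ after each $\theta_j$ is shifted by $(a/L)\Xi_j^{-1}\mathbf 1$.

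The norm of a row of $\Xi_j^{-1}$ is the reciprocal of the distance from a column of $\Xi_j$ to the span of the others. That distance is distributed as $|N(0,1)|$. With probability at least $0.9$, all $N$ such distances exceed $1/(10N)$. Each of the $N$ entries of $\Theta$ is then shifted by at most $10N\sqrt r\,a/L$.

The cube has side $2/\sqrt r$. So the total variation distance between the uniform law and its shift is at most $5N^2ra/L\le0.1$. The mixtures corresponding to $\beta=0$ and $\beta=a$ are therefore within $0.2$ in total variation. The two average error probabilities of any rule sum to at least $0.8$, which proves (b). $\square$
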